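\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\row}{\mathsf{r}}
\newcommand{\col}{\mathsf{c}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\Rbar}{\overline{R}}
\allowdisplaybreaks

\title{\bf Equilibrium Bias Survives Every Normalization in Risk-Sensitive Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study self-play in general-sum Markov games whose agents maximize entropic risk with different parameters. To remove equilibrium bias, Fei and Xu (2024) divide each agent's equilibrium gap by a function of its risk parameter. They bound the resulting risk-balanced regret over $K$ episodes by $\widetilde O(\sqrt K)$, uniformly in these parameters. We show that no normalization keeps this uniformity on games that can be learned faster. For every rational $\alpha\in(0,1/2)$, we construct a family of tabular games whose optimal regret, under any normalization and for large $K$, scales as $K^\alpha(e^{|\beta|T}\log K)^{1/2-\alpha}$, where $T$ is the horizon minus a constant. This regret falls on nearly risk-neutral agents, while $\beta$ is the risk parameter of other agents. The result covers Nash, correlated and coarse correlated equilibria. For the last two, the exponents $1/4,1/8,\ldots$ occur on open sets of payoffs, and risk-balanced regret can force an exponential bias against the more risk-sensitive of two agents.
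\end{abstract}

\section{Introduction}

Agents who share an environment seldom share an attitude toward risk. An investor who fears a rare loss needs far more data to evaluate a strategy than one who cares only about averages. When a single algorithm learns an equilibrium for both, it is natural to ask whether the second investor can be made to pay for the uncertainty of the first.

We study this question in the model of \citet{fei2024}. Agent $m$ plays a Markov game of horizon $H$ and evaluates its total reward $Z_m$ by
\[
V_m=\frac1{\beta_m}\log\E\big[e^{\beta_mZ_m}\big].
\]
Fei and Xu observe that the usual regret is dominated by the most risk-sensitive agents, so that an algorithm can look optimal while neglecting the others. They call this \emph{equilibrium bias}. Their risk-balanced regret divides the gap of agent $m$ by
\[
\Phi_H(\beta_m)=\frac{e^{|\beta_m|H}-1}{|\beta_m|H}.
\]
With $S$ states and $A$ joint actions, they bound it by $\widetilde O(\sqrt{H^4S^2AK})$, in which no risk parameter appears.

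The rate $\sqrt K$ cannot be improved over all games, because a single agent already needs it. That reason involves no conflict between agents. We therefore examine families of games where agents do interact, and ask what optimizing a normalized regret does to each of them. It turns out that regret can be passed from one agent to another, and that it carries the sender's exponential factor with it.

Our contributions are as follows.
\begin{itemize}
\item We show that risk-balanced regret can force a bias of its own. In a family of $2\times2$ games, near-optimality for correlated equilibria requires multiplying the regret of the risk-sensitive agent by $\Omega(e^{|\beta|H/4})$. Essentially one normalization escapes this example (Theorem~\ref{thm:two}).
\item We construct an open family of games with $L$ pairs of agents and determine, up to a logarithm, which vectors of individual regrets are attainable. Under every normalization the optimal exponent of $K$ is $2^{-L}$, and the last pair inherits an exponential factor from every other pair (Theorem~\ref{thm:ladder}).
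\item We realize every rational exponent in $(0,1/2)$, for all three equilibrium notions. The upper and lower bounds agree up to constants that do not depend on $K$, $H$, the risk parameters or the normalization (Theorem~\ref{thm:rational}).
\end{itemize}

\section{Related Work}

Regret bounds for one agent under entropic risk were proved by \citet{fei2020,fei2021}, and logarithmic bounds by \citet{fei2022}. The rare-event lotteries that we use come from the lower bound of \citet{fei2020}. \citet{essakine2026} determine the exponential factor for best policy identification. For several agents, the closest work is \citet{fei2024}, which extends the risk-neutral analysis of \citet{liu2021}. \citet{gonzales2026} bound the regret for a regularized risk-sensitive equilibrium under linear function approximation.

Instance-dependent guarantees for zero-sum matrix games are given by \citet{maiti2023} and \citet{ito2025}. The regret bounds of the latter combine a logarithmic and a square-root term, and their example of an intermediate rate uses a game that changes with the number of rounds. \citet{foster2023} relate equilibrium learning to partial monitoring, whose finite version has only four minimax rates \citep{bartok2014}. Trade-offs between regrets are studied by \citet{lattimore2015} for the arms of a bandit and by \citet{bernasconi2022} for a sender and a receiver. We know of no earlier fixed family of tabular games whose optimal equilibrium regret has an exponent strictly between $0$ and $1/2$. Nor do we know of a lower bound on one agent's regret that is exponential in another's risk parameter.

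Two of our tools are adapted from other settings. The identity \eqref{eq:dual} is a dual certificate for correlated equilibria in the sense of \citet{nau1990} and \citet{myerson1997}. Mixing with a strictly feasible solution, with weight proportional to the estimation error, is a familiar device in constrained bandits \citep{pacchiano2021} and in learning to persuade \citep{zu2021}.

\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. These are universal in Theorem~\ref{thm:two}, depend only on $L$ in Theorem~\ref{thm:ladder}, and depend only on $\alpha$ in Theorem~\ref{thm:rational}. For $\tau\ge1$ and $n\ge0$ we set
\[
\varphi_\tau(n)=\min\{n,\sqrt{\tau n}\}.
\]
This function is increasing and concave in $n$. It satisfies $\varphi_\tau(cn)\ge c\varphi_\tau(n)$ for $c\le1$, and the reverse inequality for $c\ge1$.

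\subsection{Problem Setup}

A Markov game has $M$ agents, finite state and action sets, a horizon $H$ and a fixed initial state. Its transitions and its deterministic rewards $r_{h,m}\in[0,1]$ may depend on the step $h$. Agent $m$ has a risk parameter $\beta_m\ne0$, and we call it \emph{nearly risk-neutral} if $|\beta_m|H\le1$.

An algorithm is told the number $K\ge2$ of episodes, the risk parameters, and a family $\cF$ that contains the true game. In episode $k$ it chooses a policy $\pi^k$, using past observations and private randomness, and it observes one trajectory of $\pi^k$. The games within each of our families differ only in their transition probabilities, and no family depends on $K$.

\subsection{Policy and Value Functions}

A policy $\pi$ assigns a distribution over joint actions to each step and state. It is a product policy if all these distributions are products. Its value for agent $m$ is
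\[
V_m^\pi=\frac1{\beta_m}\log\E_\pi\exp\Big(\beta_m\sum_{h=1}^Hr_{h,m}(s_h,a_h)\Big).
\]

\subsection{Equilibrium}

For coarse correlated equilibria (CCE), the gap of agent $m$ is
\[
\Gap_m(\pi)=\big(\max_\nu V_m^{\nu,\pi_{-m}}-V_m^\pi\big)_+,
\]
where $\nu$ ranges over the agent's own policies. For Nash equilibria (NE) the gap is the same, but only product policies may be played. For correlated equilibria (CE), the maximum is over strategy modifications, which replace the recommended action by a function of the step, the state and that action. The CE gap is at least the CCE gap. We therefore prove lower bounds for CCE and upper bounds for CE. Both apply to NE when the algorithm plays product policies.

\section{Regret and Equilibrium Bias}

\subsection{Normalized Regret}

\begin{definition}
A \emph{normalization} is a positive function $w(\beta)$, which may also depend on $H$. The individual and normalized regrets are
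\[
R_m=\sum_{k\in[K]}\Gap_m(\pi^k),\qquad
\Reg^w=\sum_{k\in[K]}\max_{m\in[M]}\frac{\Gap_m(\pi^k)}{w(\beta_m)}.
\]
For a given algorithm we write $\Rbar_m=\sup_{\cF}\E R_m$. We write $\Opt^w$ for the infimum over algorithms of $\sup_{\cF}\E\,\Reg^w$.
\end{definition}

The choices $w=1$ and $w=\Phi_H$ give the naive and risk-balanced regrets of \citet{fei2024}. They take no positive part in the CCE gap. This does not affect $\Reg^w$ in our games, where some agent always has a nonnegative gap (Lemma~\ref{lem:separate}). Clearly
\begin{equation}\label{eq:sandwich}
\max_m\frac{R_m}{w(\beta_m)}\le\Reg^w\le\sum_m\frac{R_m}{w(\beta_m)}.
\end{equation}
An algorithm \emph{spares} agent $m$ if $R_m=0$ with probability at least $1-K^{-2}$ in every game of $\cF$.

\subsection{Lottery Games and Ladders}

A \emph{lottery game} has nodes $1,\ldots,D$ and finitely many exits. Play starts at node $1$. At each node, the joint action determines a known distribution over later nodes and exits. An exit $o$ gives agent $m$ a \emph{payoff} $u_m(o)\in[0.05,0.95]$. Each agent also has a \emph{stake} $\lambda_m\in(0,1]$, which equals $1$ except in Theorem~\ref{thm:two}. Agents not mentioned at a node have no influence there, and surplus actions are copies of listed ones.

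We turn this into a Markov game of horizon $H>D$, and put $T=H-D$. Node $d$ is a state in which play waits until step $d$. When exit $o$ is drawn, play moves to an absorbing state $(o,z)$. Here $z\in\{0,1\}^M$ consists of independent \emph{flags} with
\begin{equation}\label{eq:flag}
\PP(z_m=1\mid o)=e^{-|\beta_m|T}\Big(\tfrac12+\operatorname{sgn}(\beta_m)\,\lambda_m\big(u_m(o)-\tfrac12\big)\Big).
\end{equation}
Agent $m$ receives reward $1$ in each of the last $T$ steps if $\beta_m>0$ and $z_m=1$, or if $\beta_m<0$ and $z_m=0$. All other rewards are zero. Thus a flag is a rare gain for a risk-seeking agent and a rare loss for a risk-averse one. Define
\[
\tau_m=\frac{e^{|\beta_m|T}}{\lambda_m^2},\qquad
\kappa_m=\lambda_m\frac{1-e^{-|\beta_m|T}}{|\beta_m|},\qquad
\sigma_m=\kappa_m\sqrt{\tau_m}=\frac{2\sinh(|\beta_m|T/2)}{|\beta_m|}.
\]
The \emph{noise level} $\tau_m$ bounds the variance with which one flag reveals a payoff, and $\kappa_m\le T$ converts payoffs into values. The quantity $\sigma_m^2$ is the risk factor in the single-agent sample complexity of \citet{essakine2026}, so $\sigma_m\sqrt K$ is a natural benchmark for agent $m$.

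\begin{definition}\label{def:ladder}
A \emph{rung} is a node controlled by a row agent $\row$ and a column agent $\col$ with $\tau_\row\ge\tau_\col$. Both have actions $0,1,\bar0,\bar1$, and each joint action has its own exit.
\begin{itemize}
\item The four \emph{core} joint actions in $\{0,1\}^2$ exit at once. The nominal payoffs of $(\row,\col)$ are $(0.65,0.45)$ if the two actions agree, and $(0.45,0.65)$ otherwise.
\item Every other joint action moves to the next rung with probability $1/2$, and exits otherwise. Its exit has nominal payoff $0.9$ for both agents on
\[
\mathcal B=\{(0,\bar0),(1,\bar1),(\bar0,0),(\bar1,1)\},
\]
and $0.1$ for both agents outside $\mathcal B$.
\end{itemize}
All other agents have nominal payoff $1/2$ at these exits. A \emph{final rung} has only the core actions. The \emph{ladder} of length $L$ consists of $L$ successive rungs, the last of them final, controlled by disjoint pairs of agents. Its family $\cF$ contains all games in which every payoff is within $\Delta=10^{-3}$ of its nominal value.
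\end{definition}

\subsection{A Pitfall of Risk-Balanced Regret}

A ladder of length one is a perturbation of matching pennies. It already rules out most normalizations.

\begin{theorem}\label{thm:two}
Let $H\ge2$ and $T=H-1$, and suppose that
\[
\Gamma:=\frac{\sigma_\row/w(\beta_\row)}{\sigma_\col/w(\beta_\col)}\ge1.
\]
Consider the ladder of length one, with stakes chosen so that $\tau_\row=\Gamma\tau_\col$. For $K\ge\tau_\row$, the following hold for both CE and CCE.
\begin{enumerate}
\item[(a)] Some algorithm has $\Rbar_m\lesssim\sigma_m\sqrt K$ for both agents.
\item[(b)] For a universal $c>0$, every algorithm with $\sup_\cF\E\,\Reg^w\le c\sqrt{\Gamma/\log K}\cdot\Opt^w$ has
\[
\Rbar_\col\gtrsim\sqrt\Gamma\,\sigma_\col\sqrt K.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:two}. Suitable stakes always exist, since $\tau_m$ ranges over $[e^{|\beta_m|T},\infty)$ while $\sigma_m$ does not depend on the stake.

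For risk-balanced regret, let $\row$ be nearly risk-neutral and let $\beta_\col=\beta$. Then $\Gamma\ge e^{|\beta|H/2}/4$. Every near-optimal algorithm must therefore give the risk-sensitive agent $\Omega(e^{|\beta|H/4})$ times the regret guaranteed in (a). This conclusion applies from $K$ exponential in $|\beta|H$ up to $K$ doubly exponential in it. For naive regret, exchanging the two roles shows that the bias described by Fei and Xu can be forced as well. The ratio $\Gamma$ stays bounded for all pairs of risk parameters only if $w(\beta)$ is proportional, up to constant factors, to $\sinh(|\beta|T/2)/|\beta|$. The results of Section~\ref{sec:main} apply to this normalization too.

\section{Algorithm}

Our upper bounds use Algorithm~\ref{alg:rung}, which runs at one rung and uses only the data collected there. Put $\iota=\log(8MK^3)$.

Before visit $t$, we estimate the flag probability of agent $m$ at a core exit $o$ by
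\begin{equation}\label{eq:estimate}
\frac1{t-1}\sum_{i<t}\frac{\mathbf 1\{\text{visit $i$ exits at $o$ with }z_m=1\}}{\mu_i(o)},
\end{equation}
where $\mu_i(o)$ is the known probability of $o$ at visit $i$. We then solve \eqref{eq:flag} for $u_m(o)$ and clip the result to the range allowed by the family. At $t=1$ we use the nominal payoff.

\begin{algorithm}[ht]
\caption{Play at visit $t$ to a rung}\label{alg:rung}
\begin{algorithmic}[1]
\Require a mode: \texttt{Keep}, \texttt{Shift} (final rungs only) or \texttt{Pass} (other rungs only)
\State Estimate the core payoffs of both agents
\State Let $\widehat\mu_t$ be the mixed Nash equilibrium of the estimated $2\times2$ core game
\State $\eta_t\gets\min\{1/2,\ 500\sqrt{\tau_\row\iota/t}\}$
\State In mode \texttt{Keep}, play $\widehat\mu_t$
\State In mode \texttt{Shift}, play $(1-\eta_t)\widehat\mu_t+\eta_t\,\mathrm{Unif}\{(0,0),(1,1)\}$
\State In mode \texttt{Pass}, play $(1-\eta_t)\widehat\mu_t+\eta_t\,\mathrm{Unif}(\mathcal B)$
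\end{algorithmic}
\end{algorithm}

Under \texttt{Keep}, each agent bears its own estimation error. Under \texttt{Shift}, a small correlation makes obedience optimal for the row agent, at the expense of the column agent. Under \texttt{Pass}, obedience is optimal for both, and the price is that play sometimes reaches the next rung.

\section{Main Results}\label{sec:main}

\subsection{An Open Family}

Consider the ladder of length $L$, and let both agents of rung $\ell$ have risk parameter $\beta_\ell$. Write $\tau_\ell$ and $\kappa_\ell$ for their common parameters, and set
\[
N_0=K,\qquad N_\ell=\varphi_{\tau_\ell}(N_{\ell-1}).
\]

\begin{theorem}\label{thm:ladder}
Let $H>L$ and $T=H-L$. For all $\beta_1,\ldots,\beta_L$, the following hold for both CE and CCE.
\begin{enumerate}
\item[(a)] Under every algorithm, some agent $m$ of some rung $\ell$ has $\Rbar_m\gtrsim\kappa_\ell N_\ell$.
\item[(b)] For each $\ell\in[L]$, some algorithm gives the agents of rung $\ell$ regret $\Rbar_m\lesssim\kappa_\ell N_\ell\log K$ and spares all other agents.
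\item[(c)] For every normalization $w$ and all sufficiently large $K$,
\[
\Opt^w\asymp\frac{\kappa_L}{w(\beta_L)}\exp\Big(T\sum_{\ell=1}^L\frac{|\beta_\ell|}{2^{L-\ell+1}}\Big)K^{2^{-L}}(\log K)^{1/2-2^{-L}}.
\]
\end{enumerate}
The same holds when the payoffs are restricted to any nonempty open subset of the family, with constants that also depend on that subset.
\end{theorem}

The proof is in Appendix~\ref{app:ladder}. An algorithm may choose $\ell$ in (b) at random. Up to constants, a logarithm and additive terms $T/K$, the Pareto frontier of the pairs' regrets is therefore the simplex whose $\ell$th vertex charges $\kappa_\ell N_\ell$ to pair $\ell$ alone.

For example, take $L=2$, with a first pair of risk parameter $\beta$ and a nearly risk-neutral second pair. For large $K$ the optimal risk-balanced regret has order $T(e^{|\beta|T}K\log K)^{1/4}$, and the second pair bears it.

\subsection{Every Rational Exponent}

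Fix a rational $\alpha\in(0,1/2)$, and write $2-4\alpha=q/p$ in lowest terms. The next game has $q$ \emph{investors} with risk parameter $\beta$. It also has two \emph{bystanders} and one \emph{regulator}, all with a nearly risk-neutral parameter $\beta_0$.

\begin{definition}\label{def:market}
The \emph{market game} has $D=pq+q+3$ nodes. In order, they are a root, nodes $d_1,\ldots,d_q$, a node $Y$, nodes $v_{j,i}$ for $(j,i)\in[q]\times[p]$ in lexicographic order, and a final rung $F$ controlled by the bystanders. To \emph{enter block $j$} means to move to a uniformly random node among $v_{j,1},\ldots,v_{j,p}$. To enter block $q+1$ means to move to $F$. Unspecified payoffs equal $1/2$.
\begin{itemize}
\item From the root, play moves to $d_1$ or enters block $1$, with equal probability.
\item The exit $X$ pays every investor $1/2+\theta$. At $Y$, the regulator chooses between two exits, which pay every investor $1/4$ and $3/4$ respectively.
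\item At $d_j$, investor $j$ either holds or selects one of $X$ and $Y$. A selection leads to the selected place with probability $1/2$, to $v_{j,1}$ with probability $1/4$, and to $F$ with probability $1/4$. Holding leads to $d_{j+1}$ if $j<q$. Holding at $d_q$ leads to $X$, $Y$ and a default exit with probabilities $1/4$, $1/4$ and $1/2$.
\item At $v_{j,i}$, the regulator takes the default exit or continues. If it continues, play enters block $j+1$ or moves to $v_{j,i+1}$, with equal probability. Here $v_{j,p+1}$ is an exit that pays investor $j$ only $1/4$.
\end{itemize}
The family is given by $|\theta|\le2^{-p-3}$ and by the bystanders' payoffs at $F$, each within $\Delta$ of its nominal value.
\end{definition}

Write $\tau=e^{|\beta|T}$, $\kappa$ and $\sigma$ for the investors' parameters.

\begin{theorem}\label{thm:rational}
Let $H>D$ and $T=H-D$. In the market game, the following hold for each of NE, CE and CCE.
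\begin{enumerate}
\item[(a)] Let $1\le\Lambda\le K/\tau$. Under every algorithm, either some investor has $\Rbar_m\gtrsim e^{-\Lambda}\sigma\sqrt K$, or some bystander has $\Rbar_m\gtrsim TK^\alpha(\tau\Lambda)^{1/2-\alpha}$.
\item[(b)] One algorithm gives the investors $\Rbar_m\lesssim\sigma\sqrt K$ and everyone else zero regret. Another gives the bystanders $\Rbar_m\lesssim TK^\alpha(\tau\log K)^{1/2-\alpha}$ and spares everyone else.
\item[(c)] For every normalization $w$ and all sufficiently large $K$,
\[
\Opt^w\asymp\frac T{w(\beta_0)}\,K^\alpha\big(e^{|\beta|T}\log K\big)^{1/2-\alpha}.
\]
For naive and risk-balanced regret, it suffices that $\log K\ge6(|\beta|H+1)/(1-2\alpha)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:rational}. We add some remarks on the two theorems.

\paragraph{Consequences for equilibrium bias.}
For a given policy, the law of the bystanders' rewards does not involve $\beta$. By (b), they can have zero regret while the investors stay at their benchmark. Yet by (a), any algorithm whose normalized regret is $o(\sqrt K)$ on the family must charge the bystanders a regret exponential in $|\beta|T$. Changing the investors' weight only changes the value of $K$ from which this becomes the optimal thing to do.

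\paragraph{Comparison with existing results.}
Our results are consistent with the upper bound of \citet{fei2024}, and they limit how it can be refined. Apart from the factor $T/w(\beta_0)$, the rate in Theorem~\ref{thm:rational}(c) equals
\[
\sqrt K\,\Big(\frac{e^{|\beta|T}\log K}{K}\Big)^{1/2-\alpha}.
\]
The saving over $\sqrt K$ thus brings back the same power of $e^{|\beta|T}$. As $\alpha\to0$, the bystanders inherit the whole factor $e^{|\beta|T/2}$. The lower bound of Fei and Xu assumes $\log\log K\gtrsim\max_m|\beta_m|(H-1)$, so its exponential factor is at most polylogarithmic in $K$. Ours hold from singly exponential $K$ onward and hide no logarithms.

\paragraph{Technical highlights.}
A rung that is visited $n$ times must either charge its own agents about $\sqrt{\tau n}$ in payoff units, or send about that many visits onward. A bound on the expected number of onward visits would not suffice for an induction, since an algorithm could concentrate them on a rare event. Lemma~\ref{lem:propagate} shows that they occur with constant probability, by a change of measure stopped when the rung has been reached often enough. In the market game, the fee that keeps an investor holding is a product of $p$ probabilities, while reaching the bystanders requires crossing $q$ blocks. This produces the exponent $q/p$.

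\section{Conclusion}

We have shown that normalizing equilibrium gaps cannot stop one agent's risk sensitivity from entering another agent's regret. We have also shown that optimal equilibrium regret on families of tabular games takes every rational exponent in $(0,1/2)$.

Two questions remain. The market game relies on exact ties, and we do not know whether an open set of payoffs can have an exponent in $(0,1/2)$ other than $2^{-L}$, or any such exponent for NE. Our algorithms are also told the family. This strengthens the lower bounds, but we have not given one algorithm that adapts to all the families.

\begin{thebibliography}{99}
\bibitem[Bart\'ok et al.(2014)]{bartok2014} G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin and C.~Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 2014.
\bibitem[Bernasconi et al.(2022)]{bernasconi2022} M.~Bernasconi, M.~Castiglioni, A.~Marchesi, N.~Gatti and F.~Trov\`o. Sequential information design: learning to persuade in the dark. \emph{NeurIPS}, 2022.
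\bibitem[Essakine and Vernade(2026)]{essakine2026} A.~Essakine and C.~Vernade. Tight sample complexity bounds for entropic best policy identification. arXiv:2605.13717, 2026.
\bibitem[Fei and Xu(2022)]{fei2022} Y.~Fei and R.~Xu. Cascaded gaps: towards logarithmic regret for risk-sensitive reinforcement learning. \emph{ICML}, 2022.
\bibitem[Fei and Xu(2024)]{fei2024} Y.~Fei and R.~Xu. Taming equilibrium bias in risk-sensitive multi-agent reinforcement learning. arXiv:2405.02724, 2024.
\bibitem[Fei et al.(2020)]{fei2020} Y.~Fei, Z.~Yang, Y.~Chen, Z.~Wang and Q.~Xie. Risk-sensitive reinforcement learning: near-optimal risk-sample tradeoff in regret. \emph{NeurIPS}, 2020.
\bibitem[Fei et al.(2021)]{fei2021} Y.~Fei, Z.~Yang, Y.~Chen and Z.~Wang. Exponential Bellman equation and improved regret bounds for risk-sensitive reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Foster et al.(2023)]{foster2023} D.~J. Foster, D.~P. Foster, N.~Golowich and A.~Rakhlin. On the complexity of multi-agent decision making: from learning in games to partial monitoring. arXiv:2305.00684, 2023.
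\bibitem[Freedman(1975)]{freedman1975} D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 1975.
\bibitem[Gonzales et al.(2026)]{gonzales2026} J.~Gonzales, M.~Horwitz, E.~Mazumdar and L.~J. Ratliff. Strategically robust multi-agent reinforcement learning with linear function approximation. arXiv:2603.09208, 2026.
\bibitem[Ito et al.(2025)]{ito2025} S.~Ito, H.~Luo, T.~Tsuchiya and Y.~Wu. Instance-dependent regret bounds for learning two-player zero-sum games with bandit feedback. arXiv:2502.17625, 2025.
\bibitem[Lattimore(2015)]{lattimore2015} T.~Lattimore. The Pareto regret frontier for bandits. arXiv:1511.00048, 2015.
\bibitem[Liu et al.(2021)]{liu2021} Q.~Liu, T.~Yu, Y.~Bai and C.~Jin. A sharp analysis of model-based reinforcement learning with self-play. \emph{ICML}, 2021.
\bibitem[Maiti et al.(2023)]{maiti2023} A.~Maiti, K.~Jamieson and L.~J. Ratliff. Instance-dependent sample complexity bounds for zero-sum matrix games. \emph{AISTATS}, 2023.
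\bibitem[Myerson(1997)]{myerson1997} R.~B. Myerson. Dual reduction and elementary games. \emph{Games and Economic Behavior}, 1997.
\bibitem[Nau and McCardle(1990)]{nau1990} R.~F. Nau and K.~F. McCardle. Coherent behavior in noncooperative games. \emph{Journal of Economic Theory}, 1990.
\bibitem[Pacchiano et al.(2021)]{pacchiano2021} A.~Pacchiano, M.~Ghavamzadeh, P.~Bartlett and H.~Jiang. Stochastic bandits with linear constraints. \emph{AISTATS}, 2021.
\bibitem[Zu et al.(2021)]{zu2021} Y.~Zu, K.~Iyer and H.~Xu. Learning to persuade on the fly: robustness against ignorance. \emph{EC}, 2021.
\end{thebibliography}

\appendix

\section{Some Useful Lemmas}

\subsection{From Values to Payoffs}

Let $U_m^\pi$ be the expected payoff of agent $m$ at the exit reached under $\pi$. Define $g_m(\pi)$ like $\Gap_m(\pi)$, with $U_m$ in place of $V_m$, and put $G_m=\sum_kg_m(\pi^k)$.

\begin{lemma}\label{lem:value}
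In every lottery game, $\frac12\kappa_mg_m(\pi)\le\Gap_m(\pi)\le\kappa_mg_m(\pi)$. In particular, a spared agent has $\Rbar_m\le\kappa_m/K$.
\end{lemma}

\begin{proof}
Let $\rho=e^{-|\beta_m|T}$ and $v=\frac12+\operatorname{sgn}(\beta_m)\lambda_m(U_m^\pi-\frac12)\in[0,1]$. The flag of agent $m$ has probability $\rho v$, so
\[
V_m^\pi=T\,\mathbf 1\{\beta_m<0\}+\frac1{\beta_m}\log\big(1+(1-\rho)v\big).
\]
This is a fixed function of $U_m^\pi$, with derivative $\kappa_m/(1+(1-\rho)v)\in[\kappa_m/2,\kappa_m]$. The last claim follows from $G_m\le K$.
\end{proof}

An agent of a rung has influence only at that rung. Hence $g_m(\pi)=\omega\gamma_m$, where $\omega$ is the probability of reaching the rung and $\gamma_m$ is the agent's gap in the \emph{stage game}. The stage game assigns to each joint action its expected payoff under the subsequent play of $\pi$. Whatever that play is, the stage payoffs are within $\Delta$ of $0.65$ or $0.45$ on the core, of $0.7$ on $\mathcal B$, and of $0.3$ elsewhere. Note that $\omega$ depends on $\pi$ but not on the payoffs.

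\subsection{Lemmas for the Lower Bounds}

\begin{lemma}\label{lem:measure}
Let $\PP$ and $\PP'$ be the laws of an algorithm's run in two lottery games. Suppose that the second game arises by adding $\theta$ to some payoffs of agents with noise level $\tau$. Let $k^*\le K$ be a stopping time such that, under $\PP$, the expected number of affected flags drawn in the first $k^*$ episodes is at most $n$. If an event $E$ is determined by these episodes and the algorithm's randomness, and $\PP(E)\ge\zeta$, then
\[
\PP'(E)\ge2^{-1/\zeta}\exp\Big(-\frac{22n\theta^2}{\zeta\tau}\Big).
\]
\end{lemma}

\begin{proof}
The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. By \eqref{eq:flag}, one affected flag therefore contributes at most $\theta^2/(0.05\cdot0.95\,\tau)\le22\theta^2/\tau$. All other conditional laws agree in the two games. The chain rule and data processing give $\mathrm{kl}(\PP(E),\PP'(E))\le22n\theta^2/\tau$. We conclude with $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$.
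\end{proof}

To \emph{tilt} a rung by $\theta\ge0$ means to add $\theta$ to the row agent's payoffs at $(1,0)$ and $(1,1)$. Given a policy, let $\mu$ be its distribution at the rung, and let $\mu_{\rm out}$ be the mass of $\mu$ outside the core.

\begin{lemma}\label{lem:separate}
Suppose that a game and its tilt by $\theta$ both belong to the family. Fix a policy, let $\varepsilon=\gamma_\row+\gamma_\col+\mu_{\rm out}$ in the first game, and let $\gamma'=\gamma_\row+\gamma_\col$ in the second. Then
\[
\theta\le11\varepsilon+5\gamma'.
\]
Moreover, at a final rung, one of the two CCE gaps is nonnegative even without the positive part.
\end{lemma}

\begin{proof}
Define four numbers in $[0.198,0.202]$:
\begin{align*}
a_0&=u_\row(0,0)-u_\row(1,0),&a_1&=u_\row(1,1)-u_\row(0,1),\\
b_0&=u_\col(0,1)-u_\col(0,0),&b_1&=u_\col(1,0)-u_\col(1,1).
\end{align*}
Consider the deviations of $\row$ to the constant actions $1$ and $0$, and then those of $\col$. The core contributes the following amounts to their gains:
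\begin{align*}
I_1&=\mu_{01}a_1-\mu_{00}a_0,&I_2&=\mu_{10}a_0-\mu_{11}a_1,\\
I_3&=\mu_{00}b_0-\mu_{10}b_1,&I_4&=\mu_{11}b_1-\mu_{01}b_0.
\end{align*}
Expanding shows that
\begin{equation}\label{eq:dual}
b_0I_1+b_1I_2+a_0I_3+a_1I_4=0.
\end{equation}
So some $I_i$ is nonnegative, which proves the claim on final rungs.

Joint actions outside the core contribute at least $-\mu_{\rm out}$ to each gain. Hence every $I_i\le\varepsilon$, and then \eqref{eq:dual} gives $I_i\ge-4\varepsilon$. It follows that $|I_1-I_2|\le5\varepsilon$. In the tilted game the same argument bounds this difference by $5(\gamma'+\mu_{\rm out})$. The tilt lowers $a_0$ and raises $a_1$ by $\theta$, so it raises $I_1-I_2$ by $\theta(1-\mu_{\rm out})$. Therefore
\[
\theta(1-\mu_{\rm out})\le5\varepsilon+5\gamma'+5\mu_{\rm out}.
\]
The claim follows from $\theta\le1$ and $\mu_{\rm out}\le\varepsilon$.
\end{proof}

For a rung, with superscripts indicating the episode, define
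\[
W=\sum_k\omega^k,\qquad W_+=\frac12\sum_k\omega^k\mu^k_{\rm out},\qquad G=G_\row+G_\col.
\]
In a ladder, $W_+$ is the quantity $W$ of the next rung. At a final rung, $W_+=0$.

\begin{lemma}\label{lem:propagate}
Fix an algorithm, a rung and $\zeta\in(0,1)$. Let $\PP$ be the law in a base game whose tilts by all $\theta\in[0,\Delta']$ lie in $\cF$, where $0<\Delta'\le\Delta$. There is $c\in(0,1)$, depending only on $\zeta$ and $\Delta'$, such that for all $n>0$ and $\Lambda\ge1$ at least one of the following holds, with $\phi=\varphi_{\Lambda\tau_\row}(n)$:
\[
\text{(i)}\ \ \sup_\cF\E G\ge ce^{-\Lambda}\phi,\qquad\qquad
\text{(ii)}\ \ \PP(W_+\ge c\phi)\ge\PP(W\ge n)-2\zeta.
\]
\end{lemma}

\begin{proof}
Set $\theta=\Delta'\sqrt\zeta\,\phi/n\le\Delta'$ and $c_1=\Delta'\sqrt\zeta/66$, so that $3c_1\phi=n\theta/22$. Let $k^*$ be the first episode with $\sum_{k\le k^*}\omega^k\ge n$, or $K$ if there is none. Compute $\varepsilon^k$ from $\pi^k$ and the payoffs of the base game, and define
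\[
E=\Big\{\sum_{k\le k^*}\omega^k\ge n,\quad\sum_{k\le k^*}\omega^k\varepsilon^k\le\frac{n\theta}{22}\Big\}.
\]
In the base game we have $\sum_k\omega^k\varepsilon^k=G+2W_+$. Consequently,
\[
\{W\ge n\}\subseteq\{W_+\ge c_1\phi\}\cup\{G\ge c_1\phi\}\cup E.
\]
If the last two events both have probability below $\zeta$, then (ii) holds for every $c\le c_1$. If $\PP(G\ge c_1\phi)\ge\zeta$, then $\E G\ge\zeta c_1\phi$.

It remains to treat the case $\PP(E)\ge\zeta$. The event $\{k\le k^*\}$ is determined before episode $k$. So the expected number of visits to the rung up to $k^*$ is $\E\sum_{k\le k^*}\omega^k\le n+1$. Since $(\phi/n)^2=\min\{1,\Lambda\tau_\row/n\}$, we have
\[
\frac{22(n+1)\theta^2}{\zeta\tau_\row}\le22\Delta'^2(\Lambda+1)\le\Lambda.
\]
By Lemma~\ref{lem:measure}, $E$ has probability at least $2^{-1/\zeta}e^{-\Lambda}$ in the game tilted by $\theta$. In that game, Lemma~\ref{lem:separate} shows that on $E$,
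\[
G\ge\sum_{k\le k^*}\omega^k\,\frac{\theta-11\varepsilon^k}5\ge\frac{n\theta}{10}\ge c_1\phi.
\]
The lemma follows with $c=c_1\min\{\zeta,2^{-1/\zeta}\}$.
\end{proof}

\subsection{Lemmas for the Upper Bounds}

\begin{lemma}\label{lem:estimate}
Suppose that at most four payoffs of agent $m$ are estimated through \eqref{eq:estimate}, with all $\mu_i(o)\ge1/10$. Let $\xi_{m,t}$ be the largest error before visit $t$. Then $\E\xi_{m,t}\le9\sqrt{\tau_m/t}$. With probability at least $1-K^{-2}$, we have $\xi_{m,t}\le20\sqrt{\tau_m\iota/t}$ for all such agents and all $t\le K$.
\end{lemma}

\begin{proof}
Errors are at most $1$, so we may assume $t\ge2$. Before clipping, an error is the average of $t-1$ martingale differences. By \eqref{eq:flag}, their absolute values and conditional variances are at most $10\tau_m$. Clipping does not increase the error. Thus $\E\xi_{m,t}^2\le40\tau_m/(t-1)\le80\tau_m/t$.

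By the inequality of \citet{freedman1975}, a martingale with increments bounded by $b$ and total conditional variance at most $v$ exceeds $\sqrt{2v\iota}+2b\iota/3$ in absolute value with probability at most $2e^{-\iota}$. Put $x=\tau_m\iota/t$. Outside this event the error is at most $\min\{1,\sqrt{40x}+40x/3\}\le20\sqrt x$. A union bound over at most $4MK$ estimates completes the proof.
\end{proof}

We may generate in advance the actions and outcomes of the first $K$ visits to each rung, independently across rungs. In all our algorithms, the number $J$ of actual visits to a rung depends only on randomness at earlier nodes. It is therefore independent of the estimation errors at that rung.

\begin{lemma}\label{lem:modes}
Under this independence, Algorithm~\ref{alg:rung} has the following guarantees for CE.
\begin{enumerate}
\item[(i)] Under \texttt{Keep}, both agents have $\E R_m\lesssim\kappa_m\varphi_{\tau_m}(\E J)$.
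\item[(ii)] Under \texttt{Shift}, agent $\row$ is spared and $\E R_\col\lesssim\kappa_\col\varphi_{\iota\tau_\row}(\E J)$.
\item[(iii)] Under \texttt{Pass}, both agents are spared, and the expected number of visits to the next rung is $O(\varphi_{\iota\tau_\row}(\E J))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The estimates of $a_0,a_1,b_0,b_1$ lie in $[0.198,0.202]$. Hence each agent plays each core action with probability in $[0.495,0.505]$ under $\widehat\mu_t$. In every mode each core exit then has probability at least $1/10$, so Lemma~\ref{lem:estimate} applies. On its event we have $\eta_t\ge25\xi_{m,t}$ for both agents, because $\xi_{m,t}\le2\Delta$ and $\tau_\row\ge\tau_\col$. We also use the bound
\begin{equation}\label{eq:sum}
\sum_{t\le n}\min\{1,\sqrt{\tau/t}\}\le2\varphi_\tau(n).
\end{equation}

(i) Under $\widehat\mu_t$, agent $m$ is indifferent between its core actions in the estimated game. Switching between them thus gains at most $2\xi_{m,t}$ in the true game. A core action earns at least $0.548$, and a barred action earns at most $0.503$. So $\gamma_m\le2\xi_{m,t}$. The estimates used in an episode are determined before it, which gives $\E G_m\le2\E\sum_{t\le J}\xi_{m,t}$. The claim follows from independence, Lemmas~\ref{lem:value} and~\ref{lem:estimate}, \eqref{eq:sum} and Jensen's inequality.

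(ii) Fix an action recommended to $\row$ and a replacement for it. The component $\widehat\mu_t$ contributes at most $2\xi_{\row,t}$ to the gain, and the other component contributes at most $-0.198\,\eta_t/2$. The sum is nonpositive when $\eta_t\ge25\xi_{\row,t}$. For the column agent we always have $\gamma_\col\le2\xi_{\col,t}+\eta_t$, and we sum as in (i).

(iii) An agent who is told a barred action knows that the joint action lies in $\mathcal B$. It earns at least $0.699$ by obeying and at most $0.651$ otherwise. Now fix a recommended core action and any replacement. The component $\widehat\mu_t$ contributes at most $2\xi_{m,t}$ to the gain. In the other component, the replacement turns a joint action in $\mathcal B$ into one of nominal stage payoff $0.3$, which contributes at most $-0.398\,\eta_t/4$. The sum is again nonpositive. Finally, the expected number of visits to the next rung is $\E\sum_{t\le J}\eta_t/2$, which we bound by \eqref{eq:sum} and Jensen's inequality.
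\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Part (a) is Lemma~\ref{lem:modes}(i) with $J=K$.

For (b), apply Lemma~\ref{lem:propagate} at the nominal game with $n=K$, $\Lambda=1$ and $\zeta=1/4$. Since $W=K$ and $W_+=0$, alternative (ii) fails. Hence $\sup_\cF\E G\gtrsim\sqrt{\tau_\row K}$. We have $\kappa_\col\sqrt{\tau_\row}=\sqrt\Gamma\sigma_\col$, so Lemma~\ref{lem:value} gives a universal $c_0>0$ with
\begin{equation}\label{eq:tradeoff}
\frac{\Rbar_\row}{\sigma_\row}+\frac{\Rbar_\col}{\sqrt\Gamma\sigma_\col}\ge c_0\sqrt K.
\end{equation}
On the other hand, mode \texttt{Shift} and \eqref{eq:sandwich} yield
\[
\Opt^w\lesssim\frac{\sigma_\col\sqrt{\Gamma\iota K}}{w(\beta_\col)}+\frac{\kappa_\row}{Kw(\beta_\row)}
\lesssim\frac{\sigma_\row}{w(\beta_\row)}\sqrt{\frac{K\log K}\Gamma}.
\]
Here we used the definition of $\Gamma$ and the bound $\kappa_\row\le\sigma_\row/\sqrt\Gamma$. If $c$ is small enough, an algorithm as in (b) therefore has $\Rbar_\row\le c_0\sigma_\row\sqrt K/2$. The claim now follows from \eqref{eq:tradeoff}. \qed

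\section{Proof of Theorem~\ref{thm:ladder}}\label{app:ladder}

\subsection{Lower Bound}

Take the nominal game as the base game, with $\Delta'=\Delta$. For an open subset, take an interior point and a sufficiently small $\Delta'$ instead. Given $\Lambda_1,\ldots,\Lambda_L\ge1$, set $n_0=K$ and $n_\ell=\varphi_{\Lambda_\ell\tau_\ell}(n_{\ell-1})$. We claim that some agent $m$ of some rung $\ell$ satisfies
\begin{equation}\label{eq:ladderlower}
\Rbar_m\gtrsim e^{-\Lambda_\ell}\kappa_\ell n_\ell.
\end{equation}

Let $\zeta=1/(4L)$, and let $c$ be the constant of Lemma~\ref{lem:propagate}. Apply that lemma at rung $\ell$ with $n=c^{\ell-1}n_{\ell-1}$ and $\Lambda=\Lambda_\ell$, so that $\phi\ge c^{\ell-1}n_\ell$. If alternative (i) holds at some rung, then \eqref{eq:ladderlower} follows from Lemma~\ref{lem:value}. Otherwise, write $W_\ell$ for the quantity $W$ of rung $\ell$, and put $W_{L+1}=0$. For every $\ell\in[L]$ we then have
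\[
\PP(W_{\ell+1}\ge c^\ell n_\ell)\ge\PP(W_\ell\ge c^{\ell-1}n_{\ell-1})-\frac1{2L}.
\]
Since $W_1=K$, this gives $\PP(W_{L+1}>0)\ge1/2$, a contradiction. Part (a) is the case where all $\Lambda_\ell=1$.

\subsection{Upper Bound}

Use \texttt{Pass} at the rungs before $\ell$ and \texttt{Keep} at the others. The agents of earlier rungs are spared by Lemma~\ref{lem:modes}(iii). Later rungs are never reached, so their agents have zero regret. The numbers $J_i$ of visits satisfy
\begin{equation}\label{eq:visits}
J_1=K,\qquad\E J_{i+1}\lesssim\varphi_{\iota\tau_i}(\E J_i)\quad\text{for }i<\ell.
\end{equation}
Since $\varphi_{\iota\tau}(\iota n)=\iota\varphi_\tau(n)$, induction gives $\E J_\ell\lesssim\iota N_{\ell-1}$. Part (b) follows from Lemma~\ref{lem:modes}(i).

\subsection{Combining the Bounds}

Let
\[
B=K^{2^{-L}}(\log K)^{1/2-2^{-L}}\prod_{\ell=1}^L\tau_\ell^{2^{\ell-L-1}},
\]
so that (c) asserts $\Opt^w\asymp\kappa_LB/w(\beta_L)$.

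For the upper bound, take $\ell=L$ in \eqref{eq:visits} and use $\varphi_\tau(n)\le\sqrt{\tau n}$. The last pair then has regret $O(\kappa_LB)$. The spared agents contribute at most $K^{-1}\sum_m\kappa_m/w(\beta_m)$ to the expectation of \eqref{eq:sandwich}, which is negligible for large $K$.

For the lower bound, take $\Lambda_L=1$ and $\Lambda_\ell=2^{-L-1}\log K$ for $\ell<L$. For large $K$, each $n_\ell$ equals $\sqrt{\Lambda_\ell\tau_\ell n_{\ell-1}}$. Hence $n_L\asymp B$, while for $\ell<L$,
\[
e^{-\Lambda_\ell}n_\ell\ge K^{2^{-\ell}-2^{-L-1}}\ge K^{(3/2)2^{-L}}.
\]
The last quantity eventually exceeds any fixed multiple of $B$. In every case of \eqref{eq:ladderlower}, the inequality \eqref{eq:sandwich} therefore gives $\sup_\cF\E\,\Reg^w\gtrsim\kappa_LB/w(\beta_L)$ for large $K$. \qed

\section{Proof of Theorem~\ref{thm:rational}}\label{app:rational}

\subsection{One Episode}

The regulator's payoff is constant, so its gap is zero. The bystanders have $\kappa_m\asymp T$ and $\tau_m\in[1,e]$. Fix a policy, and use the following notation:
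\begin{itemize}
\item $\eta_{j,i}$ is the probability of continuing at $v_{j,i}$;
\item $1/2+y$ is the investors' expected payoff at $Y$;
\item $h$ is the probability that all investors hold, given that $d_1$ is reached;
\item $\omega$ is the probability of reaching $F$.
\end{itemize}
Define the \emph{fee} $f_j=2^{-p-4}\prod_i\eta_{j,i}$. At $d_j$, the payoffs of selecting $X$, selecting $Y$ and holding are respectively
\begin{equation}\label{eq:investor}
\tfrac12+\tfrac\theta2-f_j,\qquad\tfrac12+\tfrac y2-f_j,\qquad\tfrac12+\chi\theta+(\tfrac12-\chi)y,
\end{equation}
where $\chi$ is the probability of reaching $X$ after holding. For the last expression, note that after holding, play cannot reach block $j$ and reaches $X$ or $Y$ with total probability $1/2$.

Suppose that $h\ge1/2$. Then $\chi\in[1/8,3/8]$, and the probability of reaching $d_j$ and holding there is at least $1/4$. Thus
\begin{equation}\label{eq:investorgap}
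g_j\ge\frac14\Big(\frac{|\theta-y|}8-f_j\Big)\qquad\text{if }h\ge\tfrac12.
\end{equation}

After entering block $j$, play enters block $j+1$ with probability at least $\frac1{2p}\sum_i\eta_{j,i}$. By the inequality of arithmetic and geometric means, this is at least $f_j^{1/p}$. Considering the two branches at the root, we obtain
\begin{equation}\label{eq:reach}
\omega\ge\frac12\big(\min_jf_j\big)^{q/p}\qquad\text{and}\qquad\omega\ge\frac{1-h}8.
\end{equation}

\subsection{Lower Bound}

Set
\[
\theta_0=2^{-p-3}\sqrt{\frac{\tau\Lambda}{qK}},\qquad\delta=\frac{\theta_0}{16},\qquad
n=\frac{K\delta^{q/p}}{32}\asymp K^{2\alpha}(\tau\Lambda)^{1-2\alpha}.
\]
The values $\pm\theta_0$ are allowed because $\Lambda\le K/\tau$. Let $\PP$ be the law in the game with $\theta=0$ and nominal payoffs at $F$, and let $W=\sum_k\omega^k$.

\textbf{Case I:} $\PP(W\ge n)\ge1/2$. Apply Lemma~\ref{lem:propagate} at the final rung $F$, with $\zeta=1/8$ and with its parameter $\Lambda$ equal to $1$. Alternative (ii) fails. So some bystander has
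\[
\Rbar_m\gtrsim T\varphi_1(n)\gtrsim TK^\alpha(\tau\Lambda)^{1/2-\alpha}.
\]

\textbf{Case II:} $\PP(W<n)>1/2$. Call episode $k$ \emph{quiet} if $\omega^k<\delta^{q/p}/16$. When $W<n$, more than $K/2$ episodes are quiet. By \eqref{eq:reach}, a quiet episode has $h>1/2$ and $\min_jf_j<\delta$. Gaps are nonnegative, so \eqref{eq:investorgap} gives, in every game of the family,
\begin{equation}\label{eq:quiet}
\sum_{j\in[q]}G_j\ge\frac14\sum_{k\text{ quiet}}\Big(\frac{|\theta-y^k|}8-\delta\Big).
\end{equation}

Let $E_\pm$ be the event that $W<n$ and $\pm\sum_{k\text{ quiet}}y^k\ge0$. One of these two events has probability at least $1/4$. Suppose it is $E_+$, and consider the game with $\theta=-\theta_0$; for $E_-$ we use $\theta=\theta_0$ in the same way. At most $qK$ flags are affected, and $88qK\theta_0^2/\tau\le\Lambda$. By Lemma~\ref{lem:measure}, $E_+$ has probability at least $e^{-\Lambda}/16$ in this game.

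On $E_+$, the average of $|\theta-y^k|$ over the quiet episodes is at least $\theta_0=16\delta$. Then \eqref{eq:quiet} gives $\sum_jG_j\ge K\delta/8\gtrsim\sqrt{\tau K}$. By Lemma~\ref{lem:value}, some investor has $\Rbar_m\gtrsim e^{-\Lambda}\sigma\sqrt K$. This proves (a).

\subsection{Upper Bound}

In both algorithms all investors hold, and $F$ is played in mode \texttt{Keep}. The exit $X$ then has probability $1/8$ in every episode. We estimate $\theta$ from the flags of investor $1$ through \eqref{eq:estimate}, counting each episode as a visit. The regulator sets $y^k$ equal to the clipped estimate, and continues with a common probability $\eta^k$ at all nodes $v_{j,i}$. These are product policies.

Let $\xi_k=|\theta-y^k|\le2^{-p-2}$. By \eqref{eq:investor} with $\chi=1/4$, and because reaching $F$ requires a continuation in each block,
\[
g_j(\pi^k)\le\Big(\frac{\xi_k}4-2^{-p-4}(\eta^k)^p\Big)_+,\qquad\omega^k\le(\eta^k)^q.
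\]

The first algorithm takes $\eta^k=0$. Then $F$ is never reached, and Lemma~\ref{lem:estimate} gives each investor $\Rbar_m\lesssim\kappa\sqrt{\tau K}=\sigma\sqrt K$.

The second algorithm takes
\[
(\eta^k)^p=\min\big\{1,\ 20\cdot2^{p+2}\sqrt{\tau\iota/k}\big\}.
\]
On the event of Lemma~\ref{lem:estimate}, every investor has zero gap in every episode. Since $q/(2p)=1-2\alpha<1$, the number $J$ of visits to $F$ satisfies
\[
\E J\lesssim\sum_{k\le K}(\tau\iota/k)^{1-2\alpha}\lesssim K^{2\alpha}(\tau\iota)^{1-2\alpha}.
\]
Lemma~\ref{lem:modes}(i) bounds each bystander's expected regret by $O(T\sqrt{\E J})$. This proves (b).

\subsection{Combining the Bounds}

Put $a=1/2-\alpha$ and $B=TK^\alpha(\tau\log K)^a$. The second algorithm and \eqref{eq:sandwich} give
\[
\Opt^w\lesssim\frac B{w(\beta_0)}+\frac T{Kw(\beta)}.
\]
Assume $\log K\ge3(|\beta|H+1)/a$, and take $\Lambda=\frac a3\log K$. Then $\Lambda\ge1$. Both $\Lambda$ and $\tau$ are at most $K^{a/3}$, so $\Lambda\le K/\tau$. Part (a) and \eqref{eq:sandwich} give
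\[
\Opt^w\gtrsim\min\Big\{\frac{\sigma K^{\alpha+2a/3}}{w(\beta)},\ \frac B{w(\beta_0)}\Big\}.
\]
For any fixed $w$ and large $K$, both bounds have order $B/w(\beta_0)$.

Finally, let $w=1$ or $w=\Phi_H$. Then $w(\beta_0)\asymp1$ and $1\le w(\beta)\le\Phi_H(\beta)$, so the upper bound is $O(B)$. By concavity of $x\mapsto1-e^{-|\beta|x}$,
\[
\frac\sigma{\Phi_H(\beta)}=H\sqrt\tau\,e^{-|\beta|H}\,\frac{1-e^{-|\beta|T}}{1-e^{-|\beta|H}}\ge T\sqrt\tau\,K^{-a/3}.
\]
The first term of the minimum is thus at least $T\sqrt\tau K^{\alpha+a/3}\gtrsim B$. No further condition on $K$ is needed, which completes the proof of (c). \qed

\end{document}
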